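\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\balg}{\beta_{\mathrm{alg}}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ex}{ex}

\title{\bf Limits on Locating the Minority Vote Threshold\\ in Diverse Hypergraph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity-regularized hypergraph clustering forms groups by trading experience against diversity through a parameter $\beta$. Above a threshold $\beta^*$ the tradeoff disappears, and every node goes to a group where it has the least experience (the \emph{minority vote}). Amburg, Veldt, and Benson estimate this threshold by a number $\hat\beta$ obtained from linear programming sensitivity analysis. We show that their bound can be as loose as possible, and yet cannot be improved in the worst case unless $\mathrm{P}=\mathrm{NP}$. On unweighted, bounded-degree hypergraphs with three labels, edges of size at most three, and a unique minority vote, it is NP-hard to distinguish $\beta^*=0$ from $\beta^*=\hat\beta$, where $\hat\beta$ is any prescribed positive rational. On graphs with maximum degree $d$ and a unique minority vote, the best polynomial-time approximation factor for $\beta^*$ is $\Theta(d)$ unless $\mathrm{P}=\mathrm{NP}$.

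On the same class of hypergraphs, the threshold of their polynomial-time rounding algorithm is also NP-hard to approximate within any factor. The reason is that the algorithm's output can be made to evaluate any Boolean circuit on the binary digits of $\beta/\hat\beta$, using a hypergraph of linear size. In contrast, all three thresholds coincide if there are two labels, or if each node has no experience with some label, as in the datasets on which the bound was tested.
\end{abstract}

\section{Introduction}
A good team needs people who know the task and people who bring something else to it. Amburg, Veldt, and Benson~\cite{avb} model this balance as clustering in an edge-labeled hypergraph, where a hyperedge records a past group activity and its label (or color) records the type of activity. Their objective rewards keeping past groups together on the same type of task. It also charges each individual $\beta$ times their experience with the task they receive. They give a 2-approximation that rounds a linear programming (LP) relaxation, which we call Algorithm~1, as they do.

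To use the model, one has to choose $\beta$. If it is too large, the result is a minority vote, which sends everyone to the task they know least. The useful range therefore ends at the threshold $\beta^*$ above which this always happens. Amburg et al.\ show that $\beta^*$ is at most the maximum degree $\dmax$. They suspect that its exact value is out of reach, and instead compute the corresponding threshold $\hat\beta$ of the LP, which bounds $\beta^*$ from above when the minority vote is unique. A practitioner also cares about a third number, the threshold $\balg$ above which Algorithm~1 returns a minority vote. Here, we determine how far these bounds can be improved.

Our first result is that it is NP-hard to tell whether $\beta^*=\hat\beta$ or $\beta^*=0$. In the first case the LP bound is exact, and in the second no value of $\beta$ gives any tradeoff. This holds for unweighted hypergraphs with three colors, edges of size two and three, bounded degree, and a unique minority vote, even when $\hat\beta=\Omega(\dmax)$. For graphs with a unique minority vote, we show that $\dmax$ itself is within a factor $2\dmax$ of $\beta^*$, and that improving this factor by more than a constant is NP-hard.

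One might expect $\balg$ to be easier, since it concerns a polynomial-time algorithm with one real parameter. Indeed, Section~3 of~\cite{avb} ends by asserting that the rounded solution stops being a minority vote once $\beta$ drops below $\hat\beta$. This can fail: on the same class of hypergraphs, it is NP-hard to tell whether $\balg$ is close to $\hat\beta$ or equal to zero. We derive this from a stronger construction, which makes Algorithm~1 evaluate any given Boolean circuit on the digits of $\beta/\hat\beta$. The construction also gives $N$-node instances on which the algorithm returns $2^{\Omega(N)}$ clusterings as $\beta$ varies, any two of which differ on a constant fraction of the nodes.

Finally, we explain why these effects did not appear in the experiments of~\cite{avb}. In each of those datasets, every node has degree zero in some color. Under that condition we prove that $\beta^*=\balg=\hat\beta$, and we give a formula for the common value.

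\subsection{Related work}
The unregularized objective was introduced for hypergraphs in~\cite{cec}. Later work gave optimal LP rounding and hardness of approximation~\cite{veldt}, as well as maximization and fairness variants~\cite{crane}. Those results concern a fixed objective. We are not aware of earlier lower bounds for the thresholds of the regularized one.

The computation of $\hat\beta$ adapts sensitivity techniques from graph partitioning~\cite{gan,nowozin}. For NP-hard 0/1 programs in general, van Hoesel and Wagelmans~\cite{hoesel} showed that finding the range of a cost coefficient over which a solution stays optimal is hard. In our setting there is much less freedom, since the solution and the direction of the perturbation are both dictated by the degrees of an unweighted hypergraph.

Exponentially long solution paths are known for parametric LPs~\cite{murty}, support vector machines~\cite{gjm}, and the Lasso~\cite{mairal}. Disser and Skutella~\cite{disser} showed that such paths can hide NP-hard questions, and Sharma~\cite{sharma} recently proved hardness of tuning a single parameter for the Lasso and for linkage clustering. Our construction uses the Klee--Minty cube, which has a two-dimensional projection with exponentially many vertices~\cite{shadows}. It also uses bit extraction, familiar from neural network theory~\cite{bartlett}, and the standard simulation of circuits by linear inequalities~\cite{valiant}.

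The closest technique is that of Pr\r{u}\v{s}a and Werner~\cite{pw1,pw2}, who encode arbitrary LPs in relaxations of weighted three-label problems. Our addition gadget follows their idea. We must also keep the instance unweighted with bounded degree, make the minority vote unique, and control the rounded solution for all $\beta$ at once.

\section{Three Thresholds for Extremal Behavior}
We begin by defining the thresholds, and then identify cases in which they are easy to locate.

\xhdr{Notation}
Let $G=(V,E,L,\ell)$ be a hypergraph with $E\neq\emptyset$, a set $L$ of $k\ge2$ colors, and edge colors $\ell\colon E\to L$. The color degree $d_v^c$ counts the edges of color $c$ that contain $v$, and $\dmax=\max_v\sum_c d_v^c$. A \emph{fractional clustering} $y$ gives each node a probability vector $(y_v^c)_{c\in L}$, and a \emph{clustering} is an integral $y$. The objective of~\cite{avb} is to minimize
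\begin{equation}\label{eq:obj}
F_\beta(y)=\sum_{e\in E}\Big(1-\min_{v\in e}y_v^{\ell(e)}\Big)+\beta X(y),
\qquad X(y)=\sum_{v\in V}\sum_{c\in L}d_v^c\,y_v^c,
\end{equation}
over clusterings. Its LP relaxation minimizes $F_\beta$ over fractional clusterings. (The node variables of~\cite{avb} are $1-y_v^c$, and we have eliminated the edge variables.) Algorithm~1 finds an LP optimum $y$ and gives each $v$ a color that maximizes $y_v^c$.

A \emph{relaxed minority vote} is a minimizer of $X$, so it puts all the weight of each node on colors of minimum degree. A \emph{minority vote} is an integral one. We define each threshold as the infimum of those $b\ge0$ such that the stated property holds for all $\beta>b$:
\begin{itemize}
\item $\beta^*$: every optimal clustering is a minority vote;
\item $\hat\beta$: every LP optimum is a relaxed minority vote;
\item $\balg$: every possible output of Algorithm~1 is a minority vote.
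\end{itemize}
Amburg et al.\ prove that all three are at most $\dmax$, and compute $\hat\beta$ in polynomial time. Clearly $\balg\le\hat\beta$. A unique minority vote is the only minimizer of $X$, which gives the following.

\begin{observation}\label{obs:mono}
Suppose that the minority vote $M$ is unique. If $M$ minimizes $F_b$ over clusterings (or over fractional clusterings), then it is the unique such minimizer of $F_\beta$ for every $\beta>b$. Moreover, $\beta^*\le\hat\beta$.
\end{observation}

\subsection{Instances where the known bounds are accurate}
For $S\subseteq V$, let $e_c(S)$ count the edges of color $c$ inside $S$, and let $\vol_c(S)=\sum_{v\in S}d_v^c$.

\begin{theorem}\label{thm:exact}
If $k=2$, or if every node has degree zero in some color, then $\beta^*=\balg=\hat\beta$. In the second case the common value is
\[
\delta=\max\{e_c(S)/\vol_c(S) : c\in L,\ S\subseteq V,\ \vol_c(S)>0\}.
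\]
\end{theorem}
\begin{proof}
Let $S_c(t)=\{v:y_v^c>t\}$. For $k=2$, fix a color $c$, and let $y(t)$ give color $c$ to $S_c(t)$ and the other color to the remaining nodes. Then $F_\beta(y)$ and $X(y)$ are the averages of $F_\beta(y(t))$ and $X(y(t))$ over $t\in[0,1]$. Hence optimal clusterings are LP optima, and so are possible outputs of Algorithm~1. Also, if some LP optimum fails to minimize $X$, then so does some optimal clustering. The three defining properties are therefore equivalent at every $\beta$.

In the second case, relaxed minority votes have $X=0$ and $F_\beta=|E|$. For every $y$,
\[
F_\beta(y)-|E|=\sum_{c}\int_0^1\big[\beta\vol_c(S_c(t))-e_c(S_c(t))\big]\,dt\ \ge\ (\beta-\delta)X(y),
\]
so all three thresholds are at most $\delta$. Now let $\beta<\delta$, and let $(c,S)$ attain $\delta$. Give color $c$ to $S$ and a zero-degree color to every other node. This costs less than $|E|$, so $\beta^*=\hat\beta=\delta$.

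Let $y$ be an LP optimum at this $\beta$, and suppose that every node has positive weight on its zero-degree colors. We could then multiply all weights on positive-degree colors by $1+\eta$ for a small $\eta>0$. This would multiply the negative number $F_\beta(y)-|E|$ by $1+\eta$, contradicting optimality. So some node has no weight on its minority colors, and $y$ does not round to a minority vote.
\end{proof}

When all edges have at least two nodes, $\delta\le1/2$. For comparison, the five values of $\hat\beta$ reported in~\cite{avb} lie between $0.42$ and $0.50$. For graphs with a unique minority vote, $1/2$ is always a lower bound.

\begin{theorem}\label{thm:half}
If all edges have size two and the minority vote $M$ is unique, then $1/2\le\beta^*\le\hat\beta\le\dmax$.
\end{theorem}
\begin{proof}
Only the first inequality is new. By uniqueness, the minimum color degree of each node is below its average color degree, so $X(M)<2|E|/k$. An edge with no penalty under $M$ contributes two to $X(M)$. Hence, for $\beta<1/2$,
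\[
F_\beta(M)\ge|E|-(\tfrac12-\beta)X(M)>|E|-(\tfrac12-\beta)\,2|E|/k.
\]
The right side is the average cost of the $k$ clusterings that use a single color, so $M$ is not optimal.
\end{proof}

\section{Encoding Linear Constraints in Edge-Labeled Hypergraphs}
From now on $L=\{0,1,2\}$. We call a hypergraph \emph{plain} if it is unweighted, has no repeated edges, has edges of size two and three only, and has a unique minority vote. We build plain hypergraphs through an intermediate problem in which costs can be chosen freely.

\subsection{From constraint systems to hypergraphs}
A \emph{system} has a set $U$ of \emph{cells}. Each cell $u$ has a \emph{home} color and a variable probability vector $y_u=(y_u^0,y_u^1,y_u^2)$. There are three kinds of constraints: \emph{bans} $y_u^c=0$, \emph{links} $y_u^c=y_v^c$, and \emph{arcs} $y_u^c\le y_v^c$. Each pair of cells carries at most one link or arc. Writing $t_+=\max(t,0)$, we set
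\begin{align*}
\viol(y)&=\sum_{\text{bans}}y_u^c+\sum_{\text{links}}\tfrac12|y_u^c-y_v^c|+\sum_{\text{arcs}}(y_u^c-y_v^c)_+,\\
\Phi_\theta(y)&=\sum_{u,c}(a_u^c+\theta b_u^c)\,y_u^c+K\viol(y).
\end{align*}
Here $K$ is a positive even integer and all $a_u^c,b_u^c$ are integers. We require $b_u^c=0$ when $c$ is the home of $u$, and $b_u^c\ge1$ otherwise. In all our systems, $K$, $|a_u^c|$, $b_u^c$, and the number of constraints per cell are bounded by absolute constants.

\begin{lemma}\label{lem:real}
Given a system and $\tau=P/Q$ with positive integers $P,Q$, one can construct, in time polynomial in $|U|+P+Q$, a plain hypergraph with $O((P+Q)^2|U|)$ nodes and $\dmax=O(P+Q)$ that has the following properties.
\begin{enumerate}
\item[(a)] Its nodes are copies of cells, together with \emph{anchors} that have their own home colors. The minority vote sends every node to its home.
\item[(b)] For $\beta=\theta\tau\ge0$, a fractional clustering minimizes $F_\beta$ if and only if all anchors are entirely at home and every selection of one copy per cell minimizes $\Phi_\theta$. The same holds when both minimizations are over integral points.
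\end{enumerate}
If (b) is required only for $\beta\ge1$, the hypergraph can be taken to be a graph.
\end{lemma}
\begin{proof}
Let $H=PK$. Since $\frac12|p-q|=\frac12(p+q)-\min(p,q)$ and $(p-q)_+=p-\min(p,q)$, there are integers $A_u^c$ of magnitude $O(P)$ such that
\begin{equation}\label{eq:scaled}
P\Phi_\theta(y)=\sum_{u,c}(A_u^c+\beta Qb_u^c)\,y_u^c-H\sum_{\text{links, arcs}}\min(y_u^c,y_v^c).
\end{equation}
Make $H$ copies of each cell. For a link or arc of color $c$ between $u$ and $v$, join every copy of $u$ to every copy of $v$ by an edge of color $c$.

Let $R=\max_{u,c}A_u^c$. For each $c$, give every copy of $u$ another $R-A_u^c$ edges of color $c$, leading to anchors with home $c$. Call these edges \emph{live}. Let $D=O(P)$ be the largest color degree of a copy so far. Add \emph{dead} edges of color $c$, leading to anchors with home $c+1 \pmod 3$, until each copy of $u$ has degree exactly $D+Qb_u^c$ in color $c$.

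Each live or dead edge ends at one node of its own block of 17 anchors, indexed by $\mathbb Z_{17}$. In a block with home $c$, all pairs are edges of color $c$. The triples of $\mathbb Z_{17}$ fall into 40 translation orbits, each covering every node three times. We add six orbits in color $c+1$ and six others in color $c+2$. An anchor then has degree at most 17 in its home color and at least 18 in the others. This proves (a) and the size bounds.

Consider a block with home $c$, and let $m=\sum_v(1-y_v^c)$, summed over the block. Move the whole block to its home. The penalties of the pairs fall by at least $16m/2=8m$. Since a minimum is at most an average, the penalties of the triples rise by at most $18m/3=6m$. The penalty of the attached edge rises by at most $m$, and $X$ does not rise. Thus $F_\beta$ falls by at least $m$, and every fractional or integral optimum has its anchors at home.

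With anchors at home, a dead edge costs $1$, and a live edge of color $c$ at a copy $v$ costs $1-y_v^c$. The terms involving $R$ and $D$ are constant because $\sum_cy_v^c=1$. Comparing with~\eqref{eq:scaled} gives
\[
F_\beta=\text{const}+HP\cdot\mathbb E[\Phi_\theta],
\]
where the expectation is over an independent uniform selection of one copy per cell. Giving all copies of each cell the same vector attains $\mathbb E[\Phi_\theta]=\min\Phi_\theta$, and (b) follows.

To obtain a graph, use a different block. Join the pairs at cyclic distance $1,2,3$ in color $c+1$ and those at distance $4,5,6$ in color $c+2$, and add no other edges. An anchor now has degree at most one in its home color and at least six in the others. Moving the block home raises the edge penalties by at most $3m+m$ and lowers $\beta X$ by at least $5\beta m$. For $\beta\ge1$, the rest of the proof is unchanged.
\end{proof}

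\subsection{Gadgets for arithmetic}
Cells have home $0$ unless we say otherwise. A \emph{register} is a cell with a ban on color $2$, and its \emph{value} is its weight on color $1$. We start with a set of \emph{base} registers, whose values we denote by $\nu_r$, and attach gadgets made of fresh cells.

Every new cell has two coordinates prescribed by bans or by links to earlier cells. It therefore has a \emph{nominal} vector, the affine function of $\nu$ that it must equal when these bans and links hold. The nominal vector of a base register is $(1-\nu_r,\nu_r,0)$.

\xhdr{Adders}
To add registers $u,v$ (possibly equal) with values $p,q$, create three cells:
\[
\begin{array}{lll}
u_1=(1-q,\,0,\,q) & \text{ban on 1,} & \text{link to $v$ on 0;}\\
u_2=(1-p-q,\,p,\,q) & \text{link to $u$ on 1,} & \text{link to $u_1$ on 2;}\\
u_3=(1-p-q,\,p+q,\,0) & \text{ban on 2,} & \text{link to $u_2$ on 0.}
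\end{array}
\]
The register $u_3$ holds the sum. We use adders inside the following three gadgets.

\xhdr{Inequalities}
To require that one sum of $O(1)$ base values be at most another, with repeated terms allowed, compute each side by a chain of adders. Each chain starts from a fresh cell with bans on $1$ and $2$. Join the two results by an arc of color $1$. An equation is a pair of inequalities.

\xhdr{Caps}
This gadget requires $t\le1/7$, where $t$ is the sum of two base values. Use adders to form registers with values $t$, $2t$, and $3t$. Then create
\[
\begin{array}{lll}
v_1=(1-2t,\,0,\,2t) & \text{ban on 1,} & \text{link to the register $2t$ on 0;}\\
v_2=(0,\,1-2t,\,2t) & \text{ban on 0,} & \text{link to $v_1$ on 2;}\\
v_3=(2t,\,1-2t,\,0) & \text{ban on 2,} & \text{link to $v_2$ on 1;}\\
v_4=(2t,\,1-4t,\,2t) & \text{link to $v_3$ on 0,} & \text{link to $v_2$ on 2.}
\end{array}
\]
The cells $v_2,v_3,v_4$ have home $1$. An arc of color $1$ from the register $3t$ to $v_4$ says that $3t\le1-4t$. For every $t\in[0,1/7]$, each nominal vector in this gadget has strictly more weight on its home than on any other color. A cap can therefore be tight without affecting the rounded clustering.

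\xhdr{Readouts}
Given a base value $t$, form $t+t$, $2t+2t$, $4t+2t$, and $6t+t$ in turn. If $t=0$, all twelve cells are at home. If $t=1/7$, five cells have a strict maximum on color $1$: the last cell of the second adder, and the last two cells of the third and fourth adders. The other seven have a strict maximum on color $0$.

\medskip
Let $\mu(y)$ be the total weight that cells place on colors other than their homes. The \emph{excess} of an inequality or cap is the amount by which $\nu$ violates it.

\begin{lemma}\label{lem:gadget}
Suppose that each base register is an input to $O(1)$ gadgets. Then:
\begin{enumerate}
\item[(a)] For every $y$, the total excess of the inequalities and caps is $O(\viol(y))$.
\item[(b)] There are positive integers $\lambda_r=O(1)$ such that $|\mu(y)-\sum_r\lambda_r\nu_r|=O(\viol(y))$ for every $y$.
\item[(c)] If $\viol(y)=0$, then every cell equals its nominal vector. Conversely, if values $\nu_r\in[0,1]$ satisfy all inequalities and caps, and all sums formed by adders are at most $1$, then the nominal vectors are probability vectors with $\viol=0$.
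\end{enumerate}
\end{lemma}
\begin{proof}
For a gadget $g$, let $\viol_g$ collect the terms of $\viol$ that belong to $g$ or to the bans of its inputs. Then $\sum_g\viol_g=O(\viol)$. Two coordinates of a probability vector determine the third, and $g$ has $O(1)$ cells. So, by induction along the order of creation, each cell of $g$ is within $O(\viol_g)$ of its nominal vector. Applying this to the two ends of an arc gives (a).

The nominal weight of a cell away from its home is a linear form in the gadget's inputs, with bounded nonnegative integer coefficients. For a base register $r$, the actual weight away from home is $\nu_r$ plus the term of its ban. Summing over cells gives (b). Part (c) can be read from the displayed vectors.
\end{proof}

\section{Hardness of Bounding the Extremal Regime}
We now show that the two ends of the interval $[0,\hat\beta]$ cannot be told apart. The idea is to reward any departure from the minority vote, while arranging that an integral departure pays for itself only if it spreads through the instance and nearly satisfies a formula.

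We use two published results. First, there is $\varepsilon_0>0$ such that the following is NP-hard~\cite{feige}: given a CNF formula with three distinct variables per clause and five occurrences per variable, decide whether it is satisfiable or every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. Second, there is $h>0$ such that one can construct in polynomial time, on any vertex set $I$, a bounded-degree graph in which every set $S$ with $|S|\le|I|/2$ has at least $h|S|$ outgoing edges (see, e.g.,~\cite{dinur}). Enforcing consistency with such expanders is due to Papadimitriou and Yannakakis~\cite{py}.

\begin{theorem}\label{thm:star}
Fix a positive rational $\tau=P/Q$. On plain three-color hypergraphs with $\dmax=O(P+Q)$ and $\hat\beta=\tau$, it is NP-hard to distinguish $\beta^*=\tau$ from $\beta^*=0$. If $\tau>1$, then on graphs with the same properties it is NP-hard to distinguish $\beta^*=\tau$ from $\beta^*\le1$.
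\end{theorem}
\begin{proof}
Take a formula as above with $m$ clauses. Let $I$ be the set of its variables and clauses, so $|I|=8m/5$, and put an expander on $I$. We use a base register $s_i$ for each $i\in I$, two literal registers $z_i,\bar z_i$ for each variable $i$, and three registers $t_{j1},t_{j2},t_{j3}$ for each clause $j$. Identifying registers with their values, we impose
\[
\begin{array}{ll}
z_i+\bar z_i=s_i & \text{for each variable } i,\\
t_{j1}+t_{j2}+t_{j3}=s_j & \text{for each clause } j,\\
t_{jl}\le(\text{the $l$th literal of clause } j) & \text{for each clause $j$ and } l=1,2,3,\\
s_i=s_{i'} & \text{for each expander edge } ii'.
\end{array}
\]
Let $\Phi_\theta=(\theta-1)\mu+K\viol$, with $K$ chosen below, and apply Lemma~\ref{lem:real}. The home assignment has $\Phi_\theta=0$, and it is the unique minimizer for $\theta>1$.

Set every $s_i$ to $1$, every literal to $1/2$, and every $t_{jl}$ to $1/3$. By Lemma~\ref{lem:gadget}(c), this gives a point with $\viol=0$ and $\mu>0$, so $\Phi_\theta<0$ for all $\theta<1$. Hence $\hat\beta=\tau$. If the formula is satisfiable, there is an integral point with the same two properties: set the literals by a satisfying assignment, and let the $t_{jl}$ select one true literal per clause. In this case $\beta^*=\tau$.

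Now suppose that every assignment falsifies at least $\varepsilon_0m$ clauses, and let $y$ be integral. Let $S=\{i\in I:s_i=1\}$, and let $T$ be the number of displayed constraints that fail. Each failure has excess at least $1$, so $T=O(\viol(y))$ by Lemma~\ref{lem:gadget}(a).

We claim that $|S|=O(T)$. If $|S|\le|I|/2$, expansion gives $T\ge h|S|$. Otherwise it gives $T\ge h|I\setminus S|$. In that case, make variable $i$ true exactly when $z_i=1$. A clause $j\in S$ is satisfied whenever its own constraints and the equations $z_i+\bar z_i=s_i$ of its three variables hold. Each failed constraint affects at most five clauses, so
\[
\varepsilon_0m\le|I\setminus S|+5T\le(1/h+5)\,T.
\]
Since $|S|\le8m/5$, the claim follows.

By the first two families of constraints, the sum of all base values is at most $2|S|+O(\viol(y))$. Lemma~\ref{lem:gadget}(b) now gives $\mu(y)\le K_0\viol(y)$ for an absolute constant $K_0$. Choose an even $K>K_0$. For every $\theta\ge0$ we get $\Phi_\theta(y)\ge(K/K_0-1)\mu(y)$, so the home assignment is the unique integral minimizer. Lemma~\ref{lem:real} gives $\beta^*=0$ for the hypergraph and $\beta^*\le1$ for the graph.
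\end{proof}

\begin{corollary}\label{cor:limits}
Assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item[(a)] For every polynomial-time computable upper bound on $\beta^*$ and every positive integer $\tau$, there is a plain three-color hypergraph with $\beta^*=0$ on which the bound is at least $\hat\beta=\tau=\Omega(\dmax)$.
\item[(b)] On graphs with a unique minority vote and maximum degree at most $d$, the best polynomial-time approximation factor for $\beta^*$ is $\Theta(d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (a) failed, comparing the bound with $\tau$ would solve the first problem in Theorem~\ref{thm:star}. For (b), Theorem~\ref{thm:half} shows that $\dmax$ and $\hat\beta$ are both $2d$-approximations. For large $d$, Theorem~\ref{thm:star} with an integer $\tau=\Theta(d)$ excludes every factor smaller than $\tau$.
\end{proof}

\section{Programming the Rounded Solution}
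The hardness of $\beta^*$ comes from integrality, so it says nothing about $\balg$. In this section we make the LP itself run through all inputs of a circuit as $\beta$ moves from $0$ to $\hat\beta$.

\subsection{A linear program that reads the digits of its parameter}
Circuits have fan-in two, and their size counts inputs, gates, and outputs. At the cost of a constant factor in size, we may assume that all gates are NAND gates, that fan-out is bounded, and that the outputs are distinct gates.

Let $C$ be such a circuit with inputs $\alpha_1,\dots,\alpha_n$. We define a linear program $\Pi(C)$ with all variables in $[0,1]$. It has variables $x_i,w_i,\alpha_i,\bar\alpha_i,s_i$ for $1\le i\le n$, and variables $g,s_g$ for each gate $g$. We put $x_{n+1}=w_{n+1}=0$. The $s$-variables are arranged in a path, and neighbors on the path are required to be equal. For each $i$ we impose
\begin{equation}\label{eq:level}
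\alpha_i+\bar\alpha_i=s_i,\quad
x_{i+1}+\alpha_i\le3x_i,\quad
3x_i+x_{i+1}+\bar\alpha_i\le3s_i,\quad
6w_i=x_{i+1}+w_{i+1},
\end{equation}
and for each gate $g$ with inputs $f,f'$ we impose
\begin{equation}\label{eq:gate}
g\le s_g,\quad s_g\le g+f,\quad s_g\le g+f',\quad g+f+f'\le2s_g.
\end{equation}
Writing $z$ for the vector of all variables, we minimize
\[
c_\theta(z)=(\theta-1)s_1+(2\theta-1)x_1-w_1
\]
and denote the minimum by $\opt(\theta)$.

Each variable occurs in $O(1)$ constraints. At a feasible point, both sides of every constraint are at most $3$, and all $s$-variables have a common value $\sigma$. By~\eqref{eq:gate}, a gate equals $\sigma$ if either input is $0$, and equals $0$ if both inputs are $\sigma$. For any $z\ge0$, let $\ex(z)$ be the total amount by which $z$ violates the constraints and the upper bounds $z\le1$.

For $\theta\in[0,1]$, define $\theta_1=\theta$ and $\theta_{i+1}=|2\theta_i-1|$. Let $\alpha_i(\theta)$ be $1$ if $\theta_i<1/2$ and $0$ otherwise. Call $\theta$ \emph{generic} if it is not a multiple of $2^{-n}$. In that case $\theta_i\ne1/2$ for all $i\le n$. Each step drops the leading binary digit of $\theta_i$, and complements the remaining digits if $\alpha_i(\theta)=1$. So the first $n$ binary digits of a generic $\theta$ are
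\begin{equation}\label{eq:digits}
e_i=1\oplus\alpha_1(\theta)\oplus\dots\oplus\alpha_i(\theta).
\end{equation}
This relation is a bijection of $\{0,1\}^n$.

\begin{lemma}\label{lem:digits}
Let $\theta\in[0,1]$.
\begin{enumerate}
\item[(a)] For all $z\ge0$, we have $c_\theta(z)\ge\opt(\theta)-2\ex(z)$. Also, $\opt(\theta)<0$ for $\theta<1$, and $\opt(1)=0$.
\item[(b)] In every optimal solution, all but at most one of the $\alpha_i$ lie in $\{0,\sigma\}$.
\item[(c)] For generic $\theta$, the optimum is unique. It has $\sigma=1$ and $\alpha_i=\alpha_i(\theta)$, and each gate takes its Boolean value.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\kappa_i=(1-2\theta_i)_+$, $\rho_i=x_{i+1}+w_{i+1}-6w_i$, and
\[
r_i=\begin{cases}3x_i-x_{i+1}&\text{if }\theta_i\ge1/2,\\ 3s_i-3x_i-x_{i+1}&\text{if }\theta_i<1/2.\end{cases}
\]
In both cases $(2\theta_i-1)x_i=\theta_{i+1}(r_i+x_{i+1})/3-\kappa_is_i$. Therefore $J_i=(2\theta_i-1)x_i-w_i$ satisfies
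\[
J_i=\frac{\theta_{i+1}r_i}{3}-\kappa_is_i+\frac{\rho_i}{6}+\frac{J_{i+1}}{6},\qquad J_{n+1}=0.
\]
Put $\omega=-(1-\theta)-\sum_{i=1}^n6^{1-i}\kappa_i$. Unrolling the recurrence gives, for every $z$,
\begin{equation}\label{eq:cert}
c_\theta(z)-\omega=(1-\theta)(1-s_1)+\sum_{i=1}^n6^{1-i}\Big[\frac{\theta_{i+1}r_i}{3}+\kappa_i(1-s_i)+\frac{\rho_i}{6}\Big].
\end{equation}
The constraints say that $\rho_i=0$ and $s_i\le1$, and that $r_i\ge\alpha_i$ in the first case and $r_i\ge\bar\alpha_i$ in the second. All multipliers in~\eqref{eq:cert} lie in $[0,1]$, and only the bound $s_1\le1$ is used twice. Hence $c_\theta(z)\ge\omega-2\ex(z)$ for all $z\ge0$.

To attain $\omega$, take $\sigma=1$, $\alpha_i=\alpha_i(\theta)$, and $\bar\alpha_i=1-\alpha_i$, and give the gates their Boolean values. For $i=n,\dots,1$, let $x_i=x_{i+1}/3$ if $\alpha_i=0$ and $x_i=1-x_{i+1}/3$ otherwise, and let $w_i=(x_{i+1}+w_{i+1})/6$. All of these lie in $[0,1]$, and $r_i=\rho_i=0$. One inequality in~\eqref{eq:level} is tight, and the other reads $1+2x_{i+1}\le3$. So this point is feasible and $\opt(\theta)=\omega$. When $\theta=1$, all $\theta_i$ equal $1$ and $\omega=0$. This proves (a).

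At an optimum, every term on the right of~\eqref{eq:cert} vanishes. If $\theta_i\ne1/2$, then $\theta_{i+1}>0$, so $r_i=0$, which forces $\alpha_i=\sigma\alpha_i(\theta)$. At most one $\theta_i$ equals $1/2$, because the sequence then continues $0,1,1,\dots$. This proves (b). For generic $\theta$, the first term forces $\sigma=1$. The equations $r_i=\rho_i=0$ then determine all $x_i$ and $w_i$, and~\eqref{eq:gate} determines the gates. This proves (c).
\end{proof}

The constant in part (a) does not depend on $n$. This is what lets us enforce the constraints with bounded degree, although the program distinguishes exponentially close values of $\theta$.

\subsection{Hiding the computation from the rounding step}
We will run $\Pi(C)$ at one seventh of its scale. At that scale, every cell outside the readouts is rounded to its home.

\begin{theorem}\label{thm:circuit}
Fix a positive rational $\tau$. Given a circuit $B\colon\{0,1\}^n\to\{0,1\}^q$ of size $s$, one can construct in polynomial time a plain three-color hypergraph with $O(s)$ nodes, bounded degree, and $\hat\beta=\tau$, together with disjoint nonempty node sets $O_1,\dots,O_q$, such that the following holds. Let $\beta/\tau\in(0,1)$ not be a multiple of $2^{-n}$, and let $e$ be its first $n$ binary digits. Then the LP optimum is unique, the rounding has no ties, and the output of Algorithm~1 differs from the minority vote exactly on
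\[
\bigcup\{O_j:B(e)_j=1\}.
\]
\end{theorem}
\begin{proof}
We first build a hypergraph $G(C)$ for any circuit $C$ on $\alpha_1,\dots,\alpha_n$. Suppose that $\Pi(C)$ has $p$ variables. For each variable, create a \emph{main} base register and a \emph{spare} base register, and put a cap on their sum. Impose the constraints of $\Pi(C)$, other than the bounds $0\le z\le1$, on the main registers by inequality gadgets. These constraints are homogeneous, so they are unaffected by scaling. Attach a readout to the main register of each output gate, and let $z$ be seven times the vector of main values.

Take the $\lambda_r$ from Lemma~\ref{lem:gadget}, let $\Lambda=\max_r\lambda_r$, and define
\begin{equation}\label{eq:phi}
\Phi_\theta(y)=\tfrac17c_\theta(z)+\Lambda(\theta-1)\sum_r\nu_r+\theta\Big(\mu(y)-\sum_r\lambda_r\nu_r\Big)+K\viol(y),
\end{equation}
where $r$ ranges over all base registers. The linear part has bounded integer coefficients $a_u^c,b_u^c$. The coefficient of $\theta$ is $\mu(y)$ plus a nonnegative combination of base values. So it is zero on home colors and at least one on all other colors, as a system requires. Let $G(C)$ be the hypergraph given by Lemma~\ref{lem:real}.

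Let $\theta\in[0,1]$. The caps imply the bounds $z\le1$, so Lemma~\ref{lem:gadget}(a) gives $\ex(z)=O(\viol(y))$ and $\sum_r\nu_r\le p/7+O(\viol(y))$. We bound the first term of~\eqref{eq:phi} by Lemma~\ref{lem:digits}(a) and the third by Lemma~\ref{lem:gadget}(b). For a large enough absolute constant $K$, this yields
\[
\Phi_\theta(y)\ge\tfrac17\big[\opt(\theta)+\Lambda(\theta-1)p\big]+\viol(y).
\]
The bound is attained with $\viol=0$: take $z$ optimal for $\Pi(C)$, choose the spare values so that all caps are tight, and apply Lemma~\ref{lem:gadget}(c). Therefore the minimizers of $\Phi_\theta$ are exactly the points with $\viol=0$ for which $z$ is optimal and, if $\theta<1$, all caps are tight.

The home assignment has $\Phi_\theta=0$, while the minimum is negative for $\theta<1$ and zero for $\theta=1$. By Lemma~\ref{lem:real} and Observation~\ref{obs:mono}, we have $\hat\beta=\tau$.

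At any minimizer, base registers and cells of inequality gadgets have weight at least $4/7$ on their homes, since each side of each constraint is at most $3/7$. Cells of caps have a strict maximum at their homes. We have thus shown:
\begin{quote}
$(\ast)$ Let $\beta=\theta\tau\in[0,\tau]$. In any LP optimum of $G(C)$, every selection of copies is nominal and encodes an optimum of $\Pi(C)$ at $\theta$. Every node outside the readouts is rounded to its home.
\end{quote}
For generic $\theta$, Lemma~\ref{lem:digits}(c) shows that the minimizer of $\Phi_\theta$ is unique, and hence so is the LP optimum. The input to the $j$th readout is then $1/7$ if the $j$th output of $C$ on $\alpha(\theta)$ is $1$, and it is $0$ otherwise.

Finally, let $C$ compute $e$ from $\alpha$ by~\eqref{eq:digits}, using $O(n)$ gates, and then apply $B$. Take $O_j$ to be the copies of the five cells of the $j$th readout that change color.
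\end{proof}

To locate $\balg$, we must also control the non-generic values of $\beta$, where the LP may have several optima. We do this by evaluating a formula twice, on disjoint sets of inputs.

\begin{theorem}\label{thm:alg}
Fix a positive rational $\tau=P/Q$ and $\varepsilon\in(0,1)$. On plain three-color hypergraphs with $\dmax=O(P+Q)$ and $\hat\beta=\tau$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] On some nonempty open subinterval of $((1-\varepsilon)\tau,\tau)$, Algorithm~1 has a unique output, and it is not the minority vote. In particular, $\balg\ge(1-\varepsilon)\hat\beta$.
\item[(ii)] For every $\beta\ge0$, every possible output of Algorithm~1 is the minority vote. In particular, $\balg=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ be a CNF formula on $m$ variables. Choose $l$ with $2^{-l}\le\varepsilon$, put $n=l+2m$, and let
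\[
C(\alpha)=\varphi(\alpha_{l+1},\dots,\alpha_{l+m})\wedge\varphi(\alpha_{l+m+1},\dots,\alpha_n).
\]
Build $C$ from two disjoint subcircuits with outputs $f,f'$, followed by $g=\mathrm{NAND}(f,f')$ and the output gate $\mathrm{NAND}(g,g)$. We use the hypergraph $G(C)$ from the previous proof.

If $\varphi$ is satisfiable, choose $\alpha$ with $\alpha_1=\dots=\alpha_l=0$ and $C(\alpha)=1$. By~\eqref{eq:digits}, the generic $\theta$ with $\alpha(\theta)=\alpha$ form an open interval in $(1-2^{-l},1)$. On this interval the readout changes color, so (i) holds.

Suppose that $\varphi$ is unsatisfiable. Take any $\theta\in[0,1]$ and any optimum of $\Pi(C)$. By Lemma~\ref{lem:digits}(b), one of the two subcircuits has all its inputs in $\{0,\sigma\}$. Each of its gates equals $\sigma$ times its Boolean value, so its output is $0$. This forces $g=\sigma$, and so the output gate is $0$. By $(\ast)$, every node is rounded to its home for all $\beta\le\tau$. For $\beta>\tau$, the minority vote is the unique LP optimum. So (ii) holds.
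\end{proof}

Any unsatisfiable formula thus gives an explicit instance with $\hat\beta>0$ on which Algorithm~1 returns the minority vote for every $\beta$. Other circuits give the opposite extreme.

\begin{corollary}\label{cor:path}
For infinitely many $N$, there is a plain three-color hypergraph with $N$ nodes and bounded degree on which Algorithm~1 returns $2^{\Omega(N)}$ clusterings, any two of which differ on $\Omega(N)$ nodes. Each is the unique output on an open interval of $\beta$. These intervals have equal length and cover $(0,\hat\beta)$ apart from their endpoints.
\end{corollary}
\begin{proof}
Spielman~\cite{spielman} gives, for infinitely many $n$, a circuit of size $O(n)$ that maps distinct $n$-bit strings to strings at Hamming distance $\Omega(n)$. Apply Theorem~\ref{thm:circuit} to this circuit with $\tau=1$.
\end{proof}

The exponent is optimal up to a constant, as there are only $3^N$ clusterings. The exact objective behaves very differently. As in~\cite{gan}, at most $|E|+1$ clusterings contain an optimum for every $\beta$: for each value of the first sum in~\eqref{eq:obj}, keep one clustering that minimizes $X$.

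\section{Discussion}
The LP bound $\hat\beta$ exactly locates the end of the diversity--experience tradeoff when there are two colors, or when each individual lacks experience with some task. With three colors and no such assumption, the thresholds of both the objective and the rounding algorithm can be zero while $\hat\beta$ is proportional to the maximum degree. Recognizing either situation is NP-hard. Unless $\mathrm P=\mathrm{NP}$, a bound with a better guarantee must therefore use further structure in the data.

Our constructions are worst-case, and their constants are large. Theorem~\ref{thm:alg} also depends on the rounding rule of Algorithm~1, since one cell of a tight cap keeps its home color with weight only $3/7$. Theorem~\ref{thm:star} involves no rounding. It remains open whether the thresholds can be found efficiently when only a few individuals have experience with every task, which is the first case beyond Theorem~\ref{thm:exact}.

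\end{document}
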